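\documentclass{article}
\usepackage{amsfonts,latexsym,amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\def\cvd{\hfill $\Box$}
\def\R{\mathbf{R}}
\def\one{\mathbf{1}}

\title{\bf\large Simplices and Cantor Sets as Sublevel Sets at Weak Pareto Efficient Solutions of a Linearly Perturbed Vector Optimization Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract.} A vector optimization problem has a weak Pareto efficient solution exactly when some objective is constant on the set of feasible points that are at least as good as a suitable point. We ask how large these sublevel sets can be after a typical linear perturbation of the $s$ objectives. First, with no assumption on the data, we prove that for almost every perturbation the sublevel set at every weak Pareto efficient solution either is the vertex set of an $(s-1)$-simplex or lies in an affine subspace of dimension $s-2$. Then we show that this alternative is sharp. For each $s\geq3$ we construct a problem with linear objectives and a compact constraint set such that, under every small perturbation, some Pareto value is attained on a Cantor set of positive Hausdorff dimension whose affine hull has dimension $s-2$. Thus the best generic bound on the number of points is one for one objective, two for two objectives, and the cardinality of the continuum for three or more. For semi-algebraic data it is $s$.

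{\bf Key words.} Weak Pareto efficient solutions, Sublevel sets, Generic linear perturbations, Generic uniqueness, Hausdorff dimension.

{\bf AMS subject classifications.} 90C29, 90C31, 28A78

\section{Introduction}

We equip $\R^n$ and the space $\R^{s\times n}$ of matrices with their Euclidean norms $\|\cdot\|$ and Lebesgue measures. For $y,y'\in\R^s$, the relations $y\leq y'$ and $y<y'$ are understood in every coordinate, and $\one:=(1,\dots,1)\in\R^s$. Given a nonempty set $K\subseteq\R^n$ and a mapping $f=(f_1,\dots,f_s):\R^n\to\R^s$, consider the problem
$$\mathrm{VOP}(K,f):\quad \mathrm{Min}_{x\in K}\,f(x).$$
A point $x_0\in K$ is a weak Pareto efficient solution if no $x\in K$ satisfies $f(x)<f(x_0)$. It is a Pareto efficient solution if no $x\in K$ satisfies both $f(x)\leq f(x_0)$ and $f(x)\neq f(x_0)$, and then $f(x_0)$ is called a Pareto value. We write ${\rm SOL}^W(K,f)$ and ${\rm SOL}^S(K,f)$ for the two solution sets.

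In \cite{KMPT}, Kim, Mordukhovich, Pham and Tuyen characterized the nonemptiness of ${\rm SOL}^S(K,f)$ when $K$ is closed and $f$ is locally Lipschitz. In \cite{LLM}, Liu, Li and Mastroeni did the same for ${\rm SOL}^W(K,f)$. Their argument rests on the sublevel set and the index set
$$K_{x_0}:=\{x\in K\mid f(x)\leq f(x_0)\},\qquad I(x_0):=\{i\mid f_i \mbox{ is constant on } K_{x_0}\}.$$
They showed that a descent of finitely many steps leads from any weak Pareto efficient solution to one with $I(x_0)\neq\emptyset$, and that $x_0$ is Pareto efficient exactly when $I(x_0)=\{1,\dots,s\}$ \cite[Propositions 3.1 and 3.2]{LLM}. One expects an objective to be constant on a large set only by accident. We therefore put
$$f^A(x):=f(x)+Ax,\qquad K^A_{x_0}:=\{x\in K\mid f^A(x)\leq f^A(x_0)\}\qquad (A\in\R^{s\times n})$$
and ask the following question.
\begin{quote}
For almost every $A$, how large can $K^A_{x_0}$ be when $x_0\in{\rm SOL}^W(K,f^A)$?
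\end{quote}
The exceptional set of matrices must not depend on $x_0$. At a Pareto efficient solution, the question is how many feasible points can share one Pareto value.

When $s=1$, the answer is one point for arbitrary data, because convex functions are differentiable almost everywhere \cite[Theorem 25.5]{Rock}. In the same spirit, Klemenc and Scagliotti \cite{KS} proved that, for almost every weight, all minimizers of a weighted sum have the same objective vector. Such statements concern a typical scalarization and leave out some solutions. The results known to us that cover all solutions require convexity or smoothness. When $K$ is a convex body and $f$ is linear, the theorems of Ewald, Larman and Rogers \cite{ELR} and of Zalgaller on shadow boundaries (see \cite[Section 2.3]{Schneider}) show that, for almost every $A$, each Pareto value is attained once. In \cite{HHIKT,Ichiki2}, Hamada et al.\ and Ichiki studied generic linear perturbations of smooth strongly convex problems. When $K$ is a $C^\infty$ submanifold and $f$ is of class $C^\infty$, the multi-transversality theorems of Mather \cite{Mather} and Ichiki \cite{Ichiki1} imply that, for almost every $A$, each Pareto value is attained at most $s$ times. This suggests the answer $s$ in general.

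We show that, in the setting of \cite{KMPT,LLM}, this guess is correct for $s=2$ and false for every $s\geq3$. More precisely, we obtain the following results.
\begin{itemize}
\item For arbitrary $K$ and $f$ and almost every $A$, each set $K^A_{x_0}$ with $x_0\in{\rm SOL}^W(K,f^A)$ that contains $s$ affinely independent points contains no other point (Theorem \ref{simplex}). In particular, these sets have at most two points when $s=2$.
\item For each $s\geq3$, there are a compact set $K\subseteq\R^{2s-2}$ and a linear mapping $f$ such that, for \emph{every} small $A$, some Pareto value of $f^A$ is attained on a Cantor set of positive Hausdorff dimension that contains $s-1$ affinely independent points (Theorem \ref{cantor}). The same occurs for an unconstrained problem with coercive Lipschitz objectives.
\item For semi-algebraic data, the bound $s$ holds for all $s$ (Theorem \ref{semialg}). So the passage from semi-algebraic to Lipschitz data changes the generic behavior precisely when $s\geq3$.
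\end{itemize}

Section 2 collects notation and the classical facts that we use. Section 3 contains the upper bounds. In Section 4 we construct the Cantor sets, and in Section 5 we turn them into vector optimization problems. Section 6 records some remaining questions.

\section{Preliminaries}

\subsection{Undominated levels and tangent cones}

It is convenient to allow levels that are not values of $f^A$.

\begin{definition}
For $(A,y)\in\R^{s\times n}\times\R^s$, let $S(A,y):=\{x\in K\mid f^A(x)\leq y\}$. The pair $(A,y)$ is said to be undominated if no $x\in K$ satisfies $f^A(x)<y$. The set of undominated pairs is denoted by $W$.
\end{definition}

\begin{remark}\label{levels}
The set $W$ is closed for any $K$ and $f$, since each $x\in K$ excludes an open set of pairs. If $x_0\in{\rm SOL}^W(K,f^A)$, then $(A,f^A(x_0))\in W$ and $S(A,f^A(x_0))=K^A_{x_0}$. Also, if a Chebyshev scalarization $\min_{x\in K}\max_i\omega_i(f_i^A(x)-r_i)$ with $\omega>0$ has a finite value $v$, then its solution set is $S(A,y)$, where $y_i:=r_i+v/\omega_i$ and $(A,y)\in W$.
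\end{remark}

The contingent cone ${\rm Tan}(p;E)$ to a set $E$ at $p\in E$ consists of the limits of sequences $v_k$ such that $p+t_kv_k\in E$ for some $t_k\downarrow0$.

\begin{lemma}\label{area}
Let $D\subseteq\R^d$ be closed, $g:\R^d\to\R^{d'}$ Lipschitz and $\pi:\R^{d'}\to\R^d$ linear. Then there is a null set $Z\subseteq\R^d$ such that, whenever $p\in g(D)$ and $\pi(p)\notin Z$, the cone ${\rm Tan}(p;g(D))$ contains a linear subspace that $\pi$ maps bijectively onto $\R^d$.
\end{lemma}
{\it Proof}\,\, We use Lebesgue's density theorem, Rademacher's theorem and the area formula \cite{EG}. Let $D_1$ be the set of points of $D$ at which $D$ does not have density one or $g$ is not differentiable. It is null, and hence so is its image under the Lipschitz mapping $\pi\circ g:\R^d\to\R^d$. Let $D_2$ be the set of $w\in D\setminus D_1$ at which $\pi\circ g'(w)$ is singular. By the area formula, $\pi(g(D_2))$ is null. Put $Z:=\pi(g(D_1\cup D_2))$.

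If $p=g(w)$ with $w\in D$ and $\pi(p)\notin Z$, then $w$ is a density point of $D$, so ${\rm Tan}(w;D)=\R^d$. Hence the range of $g'(w)$ lies in ${\rm Tan}(p;g(D))$, and it is the required subspace. \cvd

\subsection{Hausdorff dimension and projections}

We write $\dim_H$ for Hausdorff dimension. A Cantor set is a set homeomorphic to $\{0,1\}^{\mathbf N}$. For a set $\Pi$ of positive integers, let
$$E(\Pi):=\Big\{\sum_{\nu\in\Pi}\varepsilon_\nu2^{-\nu}\ \Big|\ \varepsilon_\nu\in\{0,1\}\Big\}.$$
This is a Cantor set when both $\Pi$ and its complement are infinite.

\begin{lemma}\label{digits}\cite[Section 1.4]{BP}
One has $\dim_HE(\Pi)=\liminf_{\nu\to\infty}|\Pi\cap[1,\nu]|/\nu$.
\end{lemma}

\begin{lemma}\label{projection}\cite[Chapters 8 and 9]{Mattila}
\begin{itemize}
\item[\rm(i)] For nonempty compact sets $E_1,E_2$, one has $\dim_H(E_1\times E_2)\geq\dim_HE_1+\dim_HE_2$.
\item[\rm(ii)] (Marstrand--Mattila) If $E\subseteq\R^{m+1}$ is compact and $\dim_HE>m$, then the orthogonal projection of $E$ along almost every direction has positive $m$-dimensional measure.
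\end{itemize}
\end{lemma}

\begin{lemma}\label{steinhaus}(Steinhaus; see \cite{Stromberg})
If a compact set $E\subseteq\R^d$ has positive measure, then $E-E$ is a neighborhood of $0$.
\end{lemma}

\section{Sublevel sets under almost every linear perturbation}

Unless stated otherwise, $K$ and $f$ are arbitrary in this section; not even measurability is needed. The first lemma bounds the size of a sublevel set by turning its points into eigenvalues of an $s\times s$ matrix.

\begin{lemma}\label{eigen}
Let $(A,y)\in W$, and assume that ${\rm Tan}((A,y);W)$ contains the graph of a linear mapping $\Lambda:\R^{s\times n}\to\R^s$. Then $S(A,y)$ has at most $s$ points. Moreover, there is an injection $\sigma:S(A,y)\to\{1,\dots,s\}$ such that $f^A_{\sigma(x)}(x)=y_{\sigma(x)}$ for all $x\in S(A,y)$.
\end{lemma}
{\it Proof}\,\, Fix $x\in S(A,y)$. The set ${\rm Act}(x):=\{i\mid f_i^A(x)=y_i\}$ is nonempty, because $(A,y)\in W$. Suppose that some $B\in\R^{s\times n}$ satisfies $(Bx-\Lambda B)_i<0$ for all $i\in{\rm Act}(x)$. Take $t_k\downarrow0$ and $(B_k,\eta_k)\to(B,\Lambda B)$ with $(A+t_kB_k,y+t_k\eta_k)\in W$. For large $k$,
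$$f^{A+t_kB_k}(x)-(y+t_k\eta_k)=f^A(x)-y+t_k(B_kx-\eta_k)<0,$$
which contradicts the definition of $W$. Hence the linear mapping $B\mapsto((Bx-\Lambda B)_i)_{i\in{\rm Act}(x)}$ is not surjective. So there is a nonzero vector $\lambda(x)\in\R^s$, supported in ${\rm Act}(x)$, such that
\begin{equation}\label{mult}
\langle\lambda(x),\Lambda B\rangle=\langle\lambda(x),Bx\rangle,\quad\forall B\in\R^{s\times n}.
\end{equation}

Let $x_1,\dots,x_q$ be distinct points of $S(A,y)$, and choose $u\in\R^n$ so that the numbers $\langle u,x_j\rangle$ are distinct. Define an $s\times s$ matrix $M$ by $Mv:=\Lambda(vu^\top)$. Taking $B=vu^\top$ in \eqref{mult}, with $v\in\R^s$ arbitrary, gives
$$M^\top\lambda(x_j)=\langle u,x_j\rangle\lambda(x_j),\quad j=1,\dots,q.$$
Eigenvectors for distinct eigenvalues are linearly independent, so $q\leq s$.

Finally, let $x_1,\dots,x_q$ be all the points of $S(A,y)$. The matrix with columns $\lambda(x_j)$ has a nonzero $q\times q$ minor. A nonzero term in the expansion of this minor gives an injection $\sigma$ with $\lambda_{\sigma(x_j)}(x_j)\neq0$, and hence with $\sigma(x_j)\in{\rm Act}(x_j)$. \cvd

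To apply Lemma \ref{eigen}, we show that $s$ affinely independent points confine the pair $(A,y)$ to a Lipschitz surface of codimension $s$. The argument adapts the familiar covering of the singular sets of convex functions and monotone operators by Lipschitz surfaces \cite{Zajicek,AAC}.

\begin{lemma}\label{graphs}
Let $W^*$ be the set of pairs $(A,y)\in W$ such that $S(A,y)$ contains $s$ affinely independent points. Then $W^*$ is covered by countably many subsets of $W$ of the form $g(D)$, where $D\subseteq\R^{sn}$ is closed and $g:\R^{sn}\to\R^{s\times n}\times\R^s$ is Lipschitz.
\end{lemma}
{\it Proof}\,\, Identify a pair $p=(A,y)$ with the affine mapping $p(x):=Ax-y$. Then $S(p)=\{x\in K\mid f(x)+p(x)\leq0\}$, and
$$\|p(x)\|\leq(1+\|x\|)\|p\|,\qquad\|p(x)-p(x')\|\leq\|p\|\,\|x-x'\|.$$

Fix affinely independent points $a_1,\dots,a_s\in\R^n$. Choose affine functions $\phi_j:\R^n\to\R$ with $\phi_j(a_k)=\delta_{jk}$, and let $U$ be the $s$-dimensional space of mappings $u(x)=\sum_jc_j\phi_j(x)\one$. Then $u(a_j)=c_j\one$, and there is $\rho>0$ such that
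$$\max_j|c_j|\geq2\rho\|u\|,\quad\forall u\in U.$$
Let $O_j$ be the open ball with center $a_j$ and radius $\rho$. Let $E$ be the set of $p\in W$ such that $S(p)$ meets every $O_j$.

Take $p,p'\in E$ and write $p'-p=u+w$ with $u\in U$ and $w\in U^\perp$. Interchanging $p$ and $p'$ if necessary, we may assume that $u(a_j)\leq-2\rho\|u\|\one$ for some $j$. Pick $x\in S(p)\cap O_j$. Since $f(x)+p(x)\leq0$ and $p'\in W$, some coordinate $i$ of $p'(x)-p(x)$ is nonnegative. Therefore
$$0\leq u_i(x)+w_i(x)\leq-2\rho\|u\|+\rho\|u\|+(1+\|a_j\|+\rho)\|w\|.$$
Thus $\|u\|\leq c\|w\|$, with $c$ independent of $p$ and $p'$. This inequality passes to the closure $\overline E$, which lies in $W$ by Remark \ref{levels}. It shows that $\overline E$ is the graph of a Lipschitz mapping $\psi:D\to U$ on a closed set $D\subseteq U^\perp\cong\R^{sn}$. Extend $\psi$ to a Lipschitz mapping on $U^\perp$ and put $g(w):=w+\psi(w)$. Then $\overline E=g(D)$.

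As $(a_1,\dots,a_s)$ varies, the open sets $O_1\times\cdots\times O_s$ cover the set of affinely independent $s$-tuples. Countably many of them already cover it, and the corresponding sets $\overline E$ cover $W^*$. \cvd

\begin{theorem}\label{simplex}
Let $K\subseteq\R^n$ be nonempty and $f:\R^n\to\R^s$ arbitrary. There is a null set $Z\subseteq\R^{s\times n}$ such that, for every $A\notin Z$ and every $y$ with $(A,y)\in W$ and $S(A,y)\neq\emptyset$, one of the following assertions holds:
\begin{itemize}
\item[\rm(i)] The affine hull of $S(A,y)$ has dimension at most $s-2$.
\item[\rm(ii)] $S(A,y)$ consists of exactly $s$ affinely independent points, which can be numbered $x_1,\dots,x_s$ so that $f_i^A(x_i)=y_i$ for $i=1,\dots,s$.
\end{itemize}
In particular, this alternative applies to $K^A_{x_0}$ for every $x_0\in{\rm SOL}^W(K,f^A)$.
\end{theorem}
{\it Proof}\,\, Apply Lemma \ref{area}, with $\pi(A,y):=A$, to each set $g(D)$ given by Lemma \ref{graphs}. Let $Z$ be the union of the resulting null sets. Suppose that $A\notin Z$, $(A,y)\in W$, $S(A,y)\neq\emptyset$ and (i) fails. Then $(A,y)\in W^*$, so $(A,y)$ belongs to one of the sets $g(D)\subseteq W$. Hence ${\rm Tan}((A,y);W)$ contains a subspace that $\pi$ maps bijectively onto $\R^{s\times n}$, that is, the graph of a linear mapping $\Lambda$. Lemma \ref{eigen} now gives (ii). \cvd

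\begin{remark}
For a finite set in general position, the matching of points with coordinates in (ii) is the one that appears in Scarf's primitive sets \cite{Scarf}.
\end{remark}

With two objectives, assertion (i) describes a single point. We obtain the following result, which also shows that the descent in \cite[Proposition 3.1]{LLM} is then typically unnecessary.

\begin{corollary}\label{two}
Let $s=2$. For almost every $A$ and every $x_0\in{\rm SOL}^W(K,f^A)$, the set $K^A_{x_0}$ has at most two points, one of the two objectives is constant on it, and it contains a Pareto efficient solution.
\end{corollary}
{\it Proof}\,\, By Theorem \ref{simplex}, $K^A_{x_0}=\{x_0,x_1\}$, possibly with $x_1=x_0$. Since $x_0$ is weakly efficient, $f_i^A(x_1)=f_i^A(x_0)$ for some $i$. Since $K^A_{x_1}\subseteq\{x_0,x_1\}$ and $f^A(x_1)\leq f^A(x_0)$, the point $x_1$ is Pareto efficient. \cvd

For semi-algebraic data, Lemma \ref{eigen} applies without any affine independence.

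\begin{theorem}\label{semialg}
Assume that $K$ and $f$ are semi-algebraic. Then, for all $A$ outside a semi-algebraic set of dimension less than $sn$, every set $S(A,y)$ with $(A,y)\in W$ has at most $s$ points.
\end{theorem}
{\it Proof}\,\, Let $W'$ be the set of $(A,y)\in W$ such that $S(A,y)$ has at least $s+1$ points. By the Tarski--Seidenberg theorem, $W'$ and its projection to $\R^{s\times n}$ are semi-algebraic. Suppose that the projection has dimension $sn$. By semi-algebraic choice and $C^1$ cell decomposition \cite[Chapters 6 and 7]{vdD}, there is a $C^1$ mapping $y(\cdot)$ on a nonempty open set of matrices with $(A,y(A))\in W'$. Lemma \ref{eigen}, with $\Lambda:=y'(A)$, gives a contradiction. \cvd

The next example shows that sublevel sets with $s$ affinely independent points do occur for an open set of perturbations.

\begin{example}\label{spoints}\rm
Let $e_1,\dots,e_s$ be the unit vectors of $\R^s$, let $f(t,z):=z$ on $\R^s\times\R^s$, and let
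$$K:=\bigcup_{j=1}^s\{(e_j,z)\mid\langle\one+e_j,z\rangle=0\}.$$
For small $A$, the mapping $f^A$ sends the $j$-th piece bijectively onto an affine hyperplane with a normal vector close to $\one+e_j$. These normal vectors are positive and linearly independent. So the hyperplanes have one common point $y$, and none of them contains a point $y'\leq y$ other than $y$. Hence $y$ is a Pareto value, attained at exactly $s$ points. These points are affinely independent, because their first components are $e_1,\dots,e_s$.
\end{example}

\section{Cantor sets whose linear combinations avoid a cone}

Throughout this section, $s\geq3$, $m:=s-2$ and $h:=s-1$. For $z\in\R^s$ and $c>0$, put
$$|z|_*:=\max_{1\leq i\leq h}|z_i|,\qquad\mathcal C_c:=\{z\in\R^s\mid|z_s|\leq c|z|_*\}.$$
A set whose differences lie in $\mathcal C_c$ is a Lipschitz graph over the first $h$ coordinates. After a linear change of coordinates, no two of its points are comparable.

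We construct compact sets $C\subseteq\R^s$ and $T\subseteq\R^m$ with two opposing properties. For every $\tau\in T$, the set $C+\tau_1C+\cdots+\tau_mC$ is such a graph (Proposition \ref{thin}). For a suitable $\theta\in\R^m$, the matrices with columns $X_i-\theta_iX_0$, where $X_0,\dots,X_m\in C$, form a set of positive measure (Proposition \ref{thick}).

The starting point is the known fact that a grid has small projections in all rational directions of small height. It underlies the exceptional sets of Kaufman and Mattila \cite{KM} and of Orponen \cite[Lemma 3.3 and Theorem 1.17]{Orponen}, and Tao's lower bounds for sum-difference exponents \cite{Tao}. Reading the values of a function from the digits of a Cantor set goes back to Whitney \cite{Whitney}. The additional task here is to keep one cone condition at every scale, uniformly over a set $T$ of positive Hausdorff dimension.

\subsection{The construction}

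Since $h/s>m/(m+1)$, we can fix integers $\ell\geq1$ and $L\geq8$ so large that, with $a:=s\ell+8$,
\begin{equation}\label{delta}
\delta:=\frac{h\ell}{a}\Big(1-\frac6{L-1}\Big)>\frac m{m+1}.
\end{equation}
Put $\mu:=L^2$, $Q:=a\mu$ and, for $k\geq1$,
$$g_k:=Q^k,\qquad\gamma_k:=2^{g_k},\qquad N_k:=\gamma_k^\ell,\qquad b_k:=\gamma_k^a.$$
Then $\gamma_k\geq\max\{8,s\}$ and
\begin{equation}\label{scales}
\gamma_{k+1}=b_k^\mu,\qquad b_{k+1}=b_k^Q.
\end{equation}
Let $D_k$ be the finite set of vectors $w\in\R^s$ of the form
\begin{equation}\label{digit}
w_i=\gamma_k^3N_kp_i+r_i\quad(1\leq i\leq h),\qquad w_s=\gamma_k^{-3}N_k^{-h}\sum_{i=1}^hr_iN_k^{i-1},
\end{equation}
with integers $0\leq p_i<N_k^h$ and $0\leq r_i<N_k$. Thus each of the first $h$ coordinates carries a free digit $p_i$ and one piece $r_i$ of the last coordinate. Define the sets of integers
$$\widehat J:=\{L+1,\dots,QL\}\setminus\{\mu,\dots,\mu+L\},\qquad J:=\{j\in\widehat J\mid j\leq QL-\mu\},$$
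and note that $J\cup(J+\mu)\subseteq\widehat J$. Let
$$C:=\Big\{\sum_{k\geq1}\sum_{j\in J}b_k^{-j}w_{k,j}\ \Big|\ w_{k,j}\in D_k\Big\}.$$
The coordinates of $w_{k,j}$ lie in $[0,b_k]$, so the series converge uniformly and $C$ is compact.

For $k\geq1$, let $i(k)\in\{1,\dots,m\}$ be congruent to $k$ modulo $m$. Let $T$ be the set of all $\tau\in\R^m$ of the form
\begin{equation}\label{tau}
\tau_i=\sum_{k:\,i(k)=i}\frac{t_k}{\gamma_{k+1}}\quad(1\leq i\leq m),\qquad t_k\in\{0,1,\dots,\gamma_k-1\}.
\end{equation}

\begin{lemma}\label{T}
The set $T\subseteq[0,1]^m$ is a Cantor set with $\dim_HT>0$. It contains $0$ and a nonzero point of each coordinate axis.
\end{lemma}
{\it Proof}\,\, We have $T=E(\Pi_1)\times\cdots\times E(\Pi_m)$, where $\Pi_i$ consists of the integers in the disjoint intervals $(g_{k+1}-g_k,g_{k+1}]$ with $i(k)=i$. Both $\Pi_i$ and its complement are infinite, which gives all the claims except the one on dimension. If $i(k)=i$ and $g_{k+1}\leq\nu<g_{k+m+1}$, then $|\Pi_i\cap[1,\nu]|\geq g_k\geq Q^{-m-1}\nu$. By Lemmas \ref{digits} and \ref{projection}(i), $\dim_HT\geq mQ^{-m-1}$. \cvd

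\subsection{The cone condition}

By the weight of an integer combination $\sum_\nu c_\nu w^\nu$ we mean $\sum_\nu|c_\nu|$.

\begin{lemma}\label{block}
Let $w\neq0$ be an integer combination of elements of $D_k$ of weight at most $\gamma_k^3$. Then $w\in\mathcal C_1$ and $1\leq|w|_*\leq b_k\gamma_k^{-2}$.
\end{lemma}
{\it Proof}\,\, The vector $w$ has the form \eqref{digit} with integers $|p_i|\leq\gamma_k^3(N_k^h-1)$ and $|r_i|\leq\gamma_k^3(N_k-1)$. Hence $|w_s|<1$ and $|w|_*\leq\gamma_k^6N_k^s=b_k\gamma_k^{-2}$. If $w_i=0$ for some $i\leq h$, then $\gamma_k^3N_k$ divides $r_i$, so $r_i=0$. Thus $|w|_*=0$ would force $w=0$. Since $|w|_*$ is an integer, it is at least $1$. \cvd

Call a sequence of intervals $[\alpha_\nu,\beta_\nu]\subseteq(0,+\infty)$ \emph{separated} if $\beta_{\nu+1}\leq\alpha_\nu/4$ for all $\nu$. Every subsequence of a separated sequence is separated.

\begin{lemma}\label{sum}
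Let $[\alpha_\nu,\beta_\nu]$ be a separated sequence. For each $\nu$, let $z^\nu\in\mathcal C_c$ satisfy either $z^\nu=0$ or $|z^\nu|_*\in[\alpha_\nu,\beta_\nu]$. Then $z:=\sum_\nu z^\nu$ belongs to $\mathcal C_{2c}$. If $z^{\nu_0}$ is the first nonzero term, then
$$\tfrac23|z^{\nu_0}|_*\leq|z|_*\leq\tfrac43|z^{\nu_0}|_*.$$
\end{lemma}
{\it Proof}\,\, We may assume that some term is nonzero. Then $\sum_{\nu>\nu_0}|z^\nu|_*\leq\alpha_{\nu_0}/3\leq|z^{\nu_0}|_*/3$. This gives the bounds for $|z|_*$, and also $|z_s|\leq\frac43c|z^{\nu_0}|_*\leq2c|z|_*$. \cvd

\begin{proposition}\label{thin}
If $\tau\in T$ and $Y_0,\dots,Y_m\in C+C-C-C$, then
$$d:=Y_0+\tau_1Y_1+\cdots+\tau_mY_m\in\mathcal C_4.$$
\end{proposition}
{\it Proof}\,\, Write $Y_i=\sum_kY_{i,k}$ with $Y_{i,k}=\sum_{j\in J}b_k^{-j}w_{i,k,j}$, where $w_{i,k,j}$ is an integer combination of elements of $D_k$ of weight at most $4$. Put $w_{i,k,j}:=0$ for $j\notin J$. With $\tau$ as in \eqref{tau}, let
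$$Y_{i,<k}:=\sum_{\kappa<k}Y_{i,\kappa},\qquad\tau_{i,<k}:=\sum_{\kappa<k,\ i(\kappa)=i}\frac{t_\kappa}{\gamma_{\kappa+1}}.$$
Note that $\gamma_k\tau_{i,<k}$ is an integer in $[0,\gamma_k]$. We proceed in four steps.

Step 1. We decompose $d$. By \eqref{scales},
$$\sum_{i=1}^m\tau_iY_i=\sum_{\kappa,k\geq1}t_\kappa b_\kappa^{-\mu}Y_{i(\kappa),k},$$
and this series converges absolutely. Collect separately the terms with $\kappa<k$, $\kappa=k$ and $\kappa>k$. Since $J\cup(J+\mu)\subseteq\widehat J$, we obtain
\begin{equation}\label{decomp}
d=\sum_{k\geq1}\Big(u_k+\sum_{j\in\widehat J}d_{k,j}\Big),
\end{equation}
where
\begin{align*}
d_{k,j}&:=b_k^{-j}\Big(w_{0,k,j}+\sum_{i=1}^m\tau_{i,<k}\,w_{i,k,j}+t_k\,w_{i(k),k,j-\mu}\Big),\\
u_k&:=t_kb_k^{-\mu}\,Y_{i(k),<k}.
\end{align*}

Step 2. We locate the terms $d_{k,j}$. The vector $\gamma_kb_k^jd_{k,j}$ is an integer combination of elements of $D_k$ of weight at most $4(\gamma_k+m\gamma_k+\gamma_k^2)\leq8\gamma_k^2\leq\gamma_k^3$. By Lemma \ref{block}, $d_{k,j}\in\mathcal C_1$, and either $d_{k,j}=0$ or
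$$|d_{k,j}|_*\in\Delta_{k,j}:=\big[\,b_k^{-j}\gamma_k^{-1},\ b_k^{1-j}\gamma_k^{-2}\,\big].$$
The intervals $\Delta_{k,j}$, for $k\geq1$ and $L<j\leq QL$, are separated when listed in lexicographic order. For fixed $k$ this follows from $\gamma_k\geq4$. In the passage from $k$ to $k+1$, the left endpoint of $\Delta_{k,QL}$ is $b_{k+1}^{-L}\gamma_k^{-1}$, while the right endpoint of $\Delta_{k+1,L+1}$ is $b_{k+1}^{-L}\gamma_{k+1}^{-2}$.

Step 3. We locate the terms $u_k$. We have $u_1=0$, so let $k\geq2$. The vector $Y_{i(k),<k}$ is the sum of the terms $b_\kappa^{-j}w_{i(k),\kappa,j}$ with $\kappa<k$ and $j\in J$. By Lemma \ref{block}, each nonzero term lies in $\mathcal C_1$, and its seminorm $|\cdot|_*$ lies in $[b_\kappa^{-j},b_\kappa^{1-j}\gamma_\kappa^{-2}]\subseteq\Delta_{\kappa,j}$. In particular, this seminorm is at least $b_{k-1}^{\mu-QL}=\gamma_kb_k^{-L}$ and at most $1/2$. By Lemma \ref{sum}, $Y_{i(k),<k}\in\mathcal C_2$, and either this vector is zero or $b_k^{-L}\leq|Y_{i(k),<k}|_*\leq1$. Since $t_k$ is an integer in $[0,\gamma_k)$, it follows that $u_k\in\mathcal C_2$, and either $u_k=0$ or
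$$|u_k|_*\in\Delta_k^*:=\big[\,b_k^{-\mu-L},\ \gamma_kb_k^{-\mu}\,\big].$$

Step 4. The interval $\Delta_k^*$ fits into the gap left by the indices $\mu,\dots,\mu+L$ that were removed from $\widehat J$. Indeed, the left endpoint of $\Delta_{k,\mu-1}$ is $b_k^{1-\mu}\gamma_k^{-1}\geq4\gamma_kb_k^{-\mu}$, and the right endpoint of $\Delta_{k,\mu+L+1}$ is $b_k^{-\mu-L}\gamma_k^{-2}\leq b_k^{-\mu-L}/4$. List the terms $d_{k,j}$ of \eqref{decomp} lexicographically, and insert $u_k$ between $d_{k,\mu-1}$ and $d_{k,\mu+L+1}$. The associated intervals are separated, so Lemma \ref{sum} with $c=2$ gives $d\in\mathcal C_4$. \cvd

\subsection{The covering property}

For $\theta\in\R^m$ and $X=(X_0,\dots,X_m)\in(\R^s)^{m+1}$, let $M_\theta(X)\in\R^{s\times m}$ be the matrix with columns $X_i-\theta_iX_0$, $i=1,\dots,m$.

\begin{proposition}\label{thick}
There is $\theta\in(0,1)^m$ such that $M_\theta(C^{m+1})$ has positive measure and $M_\theta\big((C-C)^{m+1}\big)$ is a neighborhood of $0$ in $\R^{s\times m}$.
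\end{proposition}
{\it Proof}\,\, Consider the compact subsets of $\R$
$$H:=\Big\{\sum_{k\geq1}\sum_{j\in J}b_k^{-j}\gamma_k^3N_k\,q_{k,j}\Big\},\qquad V:=\Big\{\sum_{k\geq1}\sum_{j\in J}b_k^{-j}\gamma_k^{-3}N_k^{-h}\,q_{k,j}\Big\},$$
where each $q_{k,j}$ ranges over $\{0,\dots,N_k^h-1\}$. By \eqref{digit}, the digits $r_i$ can be chosen so that the last coordinate of a point of $C$ equals any prescribed $v\in V$, and the digits $p_i$ then remain free. Hence
\begin{equation}\label{slices}
\mbox{for each $v\in V$ there is $\xi\in\R^h$ with }(\xi+H^h)\times\{v\}\subseteq C.
\end{equation}

Step 1. We claim that $\dim_HH\geq\delta$ and $\dim_HV\geq\delta$. The cells
$$\Gamma_{k,j}:=(ag_k(j-1),\,ag_kj],\quad k\geq1,\ L<j\leq QL,$$
partition $(aLg_1,+\infty)$. Call $\Gamma_{k,j}$ used if $j\in J$. Both $H$ and $V$ have the form $E(\Pi)$, and each used cell accounts for $h\ell g_k$ elements of $\Pi$, which is the proportion $h\ell/a$ of its length. These elements are the integers in
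\begin{align*}
\big(g_k(aj-3-s\ell),\ g_k(aj-3-\ell)\big]&\subseteq\Gamma_{k,j}&&\mbox{for }H,\\
\big(g_k(aj+3),\ g_k(aj+3+h\ell)\big]&\subseteq\Gamma_{k,j+1}&&\mbox{for }V.
\end{align*}
For each $k$, the unused cells form the two intervals
$$(ag_k(\mu-1),\,ag_k(\mu+L)]\quad\mbox{and}\quad(ag_k(QL-\mu),\,ag_kQL].$$
The length of each is at most $1/(L-1)$ times its left endpoint, and the left endpoints form two geometric sequences of ratio $Q\geq2$. So the unused cells cover a length of at most $4\nu/(L-1)$ in $(0,\nu]$. For large $\nu$, the cell containing $\nu$ and its predecessor each have length at most $\nu/L$. All the elements of $\Pi$ that come from earlier used cells are at most $\nu$. Therefore
$$|\Pi\cap[1,\nu]|\geq\frac{h\ell}a\Big(\nu-aLg_1-\frac{6\nu}{L-1}\Big),$$
and the claim follows from Lemma \ref{digits}.

Step 2. By \eqref{delta} and Lemma \ref{projection}(i), the sets $H^{m+1}$ and $V^{m+1}$ have dimension greater than $m$. The linear mapping
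$$\pi_\theta:\R^{m+1}\to\R^m,\qquad\pi_\theta(v_0,\dots,v_m):=(v_i-\theta_iv_0)_{i=1}^m,$$
is the orthogonal projection along $(1,\theta)$ followed by an isomorphism. By Lemma \ref{projection}(ii), we can fix $\theta\in(0,1)^m$ so that both $\pi_\theta(H^{m+1})$ and $\pi_\theta(V^{m+1})$ have positive measure.

Each row of $M_\theta(X)$ is obtained by applying $\pi_\theta$ to the corresponding coordinates of $X_0,\dots,X_m$. Let $\Omega:=M_\theta(C^{m+1})$, which is compact, and let $\omega\in\pi_\theta(V^{m+1})$. By \eqref{slices}, the first $h$ rows of the matrices in $\Omega$ with last row $\omega$ range over a set containing a translate of $\big(\pi_\theta(H^{m+1})\big)^h$. By Fubini's theorem, $\Omega$ has positive measure. Since $M_\theta\big((C-C)^{m+1}\big)=\Omega-\Omega$, Lemma \ref{steinhaus} gives the second assertion. \cvd

\section{Cantor sublevel sets under every small linear perturbation}

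We can now show that alternative (i) of Theorem \ref{simplex} gives no bound on the number of points, and that the dimension $s-2$ in it cannot be lowered.

\begin{theorem}\label{cantor}
Let $s\geq3$ and $n:=2s-2$. There exist a compact set $K\subseteq\R^n$, a linear mapping $f:\R^n\to\R^s$, a Cantor set $P\subseteq\R^{s-2}$ and $\varepsilon>0$ with the following properties:
\begin{itemize}
\item[\rm(i)] $\dim_HP>0$, and the affine hull of $P$ is $\R^{s-2}$.
\item[\rm(ii)] For every $A\in\R^{s\times n}$ with $\|A\|<\varepsilon$, there is $x_0\in{\rm SOL}^S(K,f^A)$ such that
$$K^A_{x_0}=\{x\in K\mid f^A(x)=f^A(x_0)\}$$
is the image of $P$ under an injective affine mapping $\R^{s-2}\to\R^n$.
\end{itemize}
\end{theorem}
{\it Proof}\,\, Keep the notation of Section 4, and take $\theta$ from Proposition \ref{thick}.

Step 1. We define the constraint set. The mapping $\varphi(\tau):=\tau/(1+\langle\theta,\tau\rangle)$ is a diffeomorphism on a neighborhood of $[0,1]^m$, with inverse $t\mapsto t/(1-\langle\theta,t\rangle)$. It fixes $0$ and maps points of each coordinate axis to the same axis. By Lemma \ref{T}, $P:=\varphi(T)$ is a Cantor set satisfying (i). Define the compact set
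$$K:=\big\{(t,\,X_0+M_\theta(X)t)\ \big|\ t\in P,\ X\in(C-C)^{m+1}\big\}\subseteq\R^m\times\R^s.$$
For $t=\varphi(\tau)$ we have
$$X_0+M_\theta(X)t=\frac{X_0+\tau_1X_1+\cdots+\tau_mX_m}{1+\langle\theta,\tau\rangle}.$$
Hence Proposition \ref{thin} gives
\begin{equation}\label{antichain}
(t,z),(t,\tilde z)\in K\ \Longrightarrow\ z-\tilde z\in\mathcal C_4.
\end{equation}

Step 2. We define the objectives. Let $f(t,z):=Fz$, where $F$ is the invertible matrix given by
$$Fz:=\big(5z_1,\dots,5z_h,\ z_s-5(z_1+\cdots+z_h)\big).$$
If $Fz\leq0$, then $z_1,\dots,z_h\leq0$ and $z_s\leq-5|z|_*$. For $z\in\mathcal C_4$ this forces $z=0$. Since $\mathcal C_4$ is a closed cone, there is $c>0$ such that $\max_i(Fz)_i\geq c\|z\|$ on $\mathcal C_4$. Consequently, for every $s\times s$ matrix $B$ with $\|B\|<c$,
\begin{equation}\label{pointed}
z\in\mathcal C_4,\ (F+B)z\leq0\ \Longrightarrow\ z=0.
\end{equation}

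Step 3. We verify (ii). Write $A(t,z)=A_1t+A_2z$. By Proposition \ref{thick}, we can choose $\varepsilon\in(0,c)$ so small that, whenever $\|A\|<\varepsilon$, the matrix $F+A_2$ is invertible and
$$M:=-(F+A_2)^{-1}A_1\in M_\theta\big((C-C)^{m+1}\big).$$
Fix such an $A$, choose $X\in(C-C)^{m+1}$ with $M_\theta(X)=M$, and put $y:=(F+A_2)X_0$. Then
$$f^A(t,z)-y=(F+A_2)\big(z-(X_0+Mt)\big).$$
Thus $f^A\equiv y$ on the set $\Sigma:=\{(t,X_0+Mt)\mid t\in P\}$, which is contained in $K$.

Conversely, let $(t,z)\in K$ satisfy $f^A(t,z)\leq y$. Then $t\in P$, so $(t,X_0+Mt)\in K$, and \eqref{antichain} gives $z-(X_0+Mt)\in\mathcal C_4$. By \eqref{pointed}, $z=X_0+Mt$. Therefore $S(A,y)=\Sigma$. It follows that every $x_0\in\Sigma$ is a Pareto efficient solution with $K^A_{x_0}=\Sigma$. Finally, $\Sigma$ is the image of $P$ under the injective affine mapping $t\mapsto(t,X_0+Mt)$. \cvd

The usual exact penalization moves the irregularity from the constraint set to the objectives.

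\begin{corollary}\label{unconstrained}
Let $s\geq3$ and $n:=2s-2$. There is a Lipschitz mapping $\tilde f:\R^n\to\R^s$ such that the conclusions of Theorem \ref{cantor} hold for $\mathrm{VOP}(\R^n,\tilde f)$, and every component of $\tilde f^A$ is coercive when $\|A\|<\varepsilon$.
\end{corollary}
{\it Proof}\,\, Put $\tilde f(x):=f(x)+(\|F\|+\varepsilon+1)\,{\rm dist}(x,K)\one$. If $\|A\|<\varepsilon$ and $\bar x$ is a point of $K$ nearest to $x$, then
$$\tilde f^A(x)\geq f^A(\bar x)+{\rm dist}(x,K)\one.$$
Since $K$ is compact, this proves coercivity. Let $y$ and $\Sigma$ be as in Step 3 above. If $x\notin K$ and $\tilde f^A(x)\leq y$, then $f^A(\bar x)<y$, which is impossible. Since $\tilde f=f$ on $K$, we get $\{x\in\R^n\mid\tilde f^A(x)\leq y\}=\Sigma$, and $\tilde f^A\equiv y$ on this set. \cvd

\begin{remark}
The problems in Corollary \ref{unconstrained} satisfy the properness, Palais--Smale, weak Palais--Smale and M-tameness conditions of \cite[Section 4]{LLM}, for every index set and at every sublevel. These conditions make the sets $K^A_{x_0}$ compact, but they do not make them generically countable.
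\end{remark}

Combining Theorems \ref{simplex}, \ref{semialg} and \ref{cantor} with Example \ref{spoints}, we obtain the answer to the question of Section 1 in terms of cardinality.

\begin{corollary}
Let $c(s)$ be the least cardinal with the following property: for every $n$, every nonempty closed $K\subseteq\R^n$, every locally Lipschitz $f:\R^n\to\R^s$ and almost every $A$, all the sets $K^A_{x_0}$ with $x_0\in{\rm SOL}^W(K,f^A)$ have at most $c(s)$ points. Then
$$c(1)=1,\qquad c(2)=2,\qquad c(s)=2^{\aleph_0}\quad(s\geq3).$$
If only semi-algebraic data are allowed, the least such cardinal is $s$. The values are the same when ${\rm SOL}^W$ is replaced by ${\rm SOL}^S$.
\end{corollary}

\section{Conclusion}

We have described the generic size of the sublevel sets that enter the existence criterion of \cite{LLM}. For arbitrary data and almost every linear perturbation, a sublevel set at a weak Pareto efficient solution that spans $s-1$ dimensions has exactly $s$ points. For $s\geq3$, one that spans $s-2$ dimensions can be a Cantor set of positive dimension, and no small linear perturbation removes such sets. By Remark \ref{levels}, both statements carry over to the solution sets of Chebyshev scalarizations.

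Two questions are not settled here. The first is the supremum of the Hausdorff dimensions of sublevel sets that occur for a set of perturbations of positive measure. For $s\geq3$ our results place it in $(0,s-2]$. It appears to be related to the Kakeya and Furstenberg problems: for $s=3$, the set $K\subseteq\R^4$ of Theorem \ref{cantor} contains a collinear copy of $P$ in each direction of an open set, although its slices are Lipschitz graphs. The second question is the least smoothness of $f$ that restores the bound $s$ when $K=\R^n$.

\end{document}
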